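# A Complexity Classification of Survival Inference in Binary Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a continuous time Bayesian network (CTBN) is NP-hard in general. We determine how its complexity depends on the form of the intensities, for binary networks with given initial states and *survival evidence*, which says that certain nodes have not failed by certain times. If nodes are never repaired and failure rates are monotone and submodular, the probability of such evidence has a fully polynomial randomized approximation scheme, on every graph and for rates of any size. We then classify all families of local rules from which intensity matrices are formed by nonnegative sums. Unless its failure rates are constant, every other family is NP-hard or at least as hard as approximately counting independent sets in bipartite graphs (#BIS). The algorithm depends on time being continuous: for each nontrivial family that it covers, the first-order discrete-time version of the problem is NP-hard.

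## 1 INTRODUCTION

Sturlaugson and Sheppard (2014) proved that exact and approximate inference in CTBNs are NP-hard when the initial states are given. They ended by asking which structures or parameters allow polynomial-time inference. They also cautioned that hardness need not survive a passage from discrete to continuous models, citing integer and linear programming. In their own results the hardness did survive. We show that there is a natural setting in which it does not, and we locate the boundary of that setting.

The setting is that of reliability and epidemic models. Each node is either working or failed, and the evidence says that certain nodes kept working up to certain times. This evidence can be extremely unlikely, so forward sampling may never produce it. We prove three results for binary CTBNs with given initial states.

1. Suppose that there are no repairs and that each failure rate is a monotone submodular function of the set of failed parents. Then the probability of survival evidence can be approximated to any relative error in randomized polynomial time (Theorem 3.1). The graph, the size of the rates and the time horizon are unrestricted.

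2. Fix any family of local rules, not all with constant failure rates, and let intensity matrices be nonnegative sums of these rules. If the family is outside the class above, the problem is #BIS-hard or NP-hard, according to a simple test on the rules (Theorem 4.1). For families without repairs, the alternative to the algorithm is always NP-hardness.

3. Every nontrivial tractable family becomes hard if time is discretized in coarse steps, if failures may also be observed, or if exact answers are required (Section 5).

The algorithm writes the probability as an integral over the feasible region of a linear program whose variables include the failure times. Discretization forces those times to be integers and destroys convexity. Thus the comparison with linear and integer programming describes what actually happens.

## 2 BACKGROUND

We first fix the model and the inference problem, and then review the results that we use.

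### 2.1 CONTINUOUS TIME BAYESIAN NETWORKS

A CTBN (Nodelman, Shelton, & Koller, 2002) is a Markov process in which one node changes state at a time, at a rate determined by its parents in a directed graph. Cycles are allowed. Our nodes $v\in V$ have states $0$ (working) and $1$ (failed), and the initial state of every node is part of the input. In joint state $x$, the conditional intensity matrix of $v$ is

$$\mathbf A_{v\mid x}=\begin{pmatrix}-a_v(x)&a_v(x)\\ b_v(x)&-b_v(x)\end{pmatrix}.$$

We call $a_v$ the *failure rate* and $b_v$ the *repair rate*. We identify $x$ with its set of failed nodes.

**Definition 2.1.** *A rule is a pair $(a,b)$ of tables $\{0,1\}^k\to\mathbb Q_{\ge0}$, called its failure table and its repair table. Let $\Gamma$ be a set of rules. In a $\Gamma$-network, each node $v$ has a list of terms. A term consists of a rational multiplier $\lambda\ge0$, a rule $(a,b)\in\Gamma$, and distinct nodes $u_1,\dots,u_k$ other than $v$. It adds $\lambda a(x_{u_1},\dots,x_{u_k})$ to $a_v$ and $\lambda b(x_{u_1},\dots,x_{u_k})$ to $b_v$.*

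Terms represent competing causes of a transition. An ordinary conditional intensity table is the case of a single term. The tables used are part of the input, and numbers are written in binary.

A node with no terms never moves. By using such nodes as arguments, a term can apply any *restriction* of a rule, obtained by fixing some arguments.

### 2.2 SURVIVAL EVIDENCE

*Survival evidence* consists of a set $O$ of initially working nodes and a rational time $t_v>0$ for each $v\in O$. It is the event

$$e=\{X_v(s)=0\text{ for all }v\in O\text{ and }0\le s\le t_v\}.$$

Its probability $Z=P(e)$ is always positive.

**Definition 2.2.** *The problem $\mathrm{Survival}(\Gamma)$ is to compute $\ln Z$ to within $\pm\epsilon$, given a $\Gamma$-network, survival evidence and $0<\epsilon<1$. A fully polynomial randomized approximation scheme (FPRAS) does this with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.*

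This is relative approximation of $Z$. We use logarithms because $Z$ can be doubly exponentially small. We call $\Gamma$ *trivial* if all its failure tables are constant. In that case $\ln Z=-\sum_{v\in O}a_vt_v$.

### 2.3 SUBMODULAR FUNCTIONS AND VOLUMES

A set function $h$ is *monotone* if $h(S)\le h(S')$ whenever $S\subseteq S'$. It is *submodular* if $h(S)+h(S')\ge h(S\cup S')+h(S\cap S')$ for all $S,S'$. Both properties are preserved by restriction and by nonnegative sums. Examples with both properties include the OR function, nonnegative weighted sums, and nondecreasing concave functions of such sums. The AND function is not submodular.

A table that is not monotone has a one-argument restriction with $h(0)>h(1)$. A table that is not submodular has a two-argument restriction with $h(0,0)+h(1,1)>h(0,1)+h(1,0)$.

**Theorem 2.1.** *(Edmonds, 1970; Lovász, 1983) Let $h$ be monotone and submodular on the subsets of $J$, and let $z\in\mathbb R^J_{\ge0}$. Then*

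$$\int_0^\infty\big[h(\{u:z_u>\sigma\})-h(\emptyset)\big]\,d\sigma=\min\Big\{\sum_{S\subseteq J}w_S\,[h(S)-h(\emptyset)]\;:\;w\ge0,\ \sum_{S\ni u}w_S\ge z_u\text{ for all }u\Big\}.$$

**Theorem 2.2.** *(Dyer, Frieze, & Kannan, 1991) Let a convex body in $\mathbb R^n$ be given by a membership oracle, a ball that it contains and a ball that contains it. Its volume can be estimated within a factor $e^{\pm\epsilon}$, with probability at least $1-\eta$, in time polynomial in $n$, $1/\epsilon$, $\log(1/\eta)$ and the encoding length of the two balls.*

### 2.4 PREVIOUS COMPLEXITY RESULTS

The reduction of Sturlaugson and Sheppard (2014) uses nodes that move at most once, with rates given by OR and AND gates. It concerns the probability that a transition has happened, whereas we study the probability that transitions have not happened.

Importance sampling (Fan, Xu, & Shelton, 2010) and Markov chain methods (Rao & Teh, 2013) handle evidence, but have no general polynomial bound on their running time. Sampling methods for continuous-time cascades (Du, Song, Gomez-Rodriguez, & Zha, 2013) estimate expected cascade sizes, which does not give relative accuracy for rare survival events. We know of no earlier classification of CTBN inference by intensities.

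The closest static problem is two-terminal unreliability, the probability that a random subgraph has no path from a source to a target. It is #BIS-hard in acyclic graphs (Feng & Guo, 2023) and in undirected graphs (Feng, Fu, & Guo, 2026), although the same papers give an FPRAS for the complementary probability.

Here #BIS is the problem of counting the independent sets of a bipartite graph (Dyer, Goldberg, Greenhill, & Jerrum, 2004). A problem is *#BIS-hard* if an FPRAS for it would give one for #BIS. This is weaker evidence of intractability than NP-hardness. No FPRAS for #BIS is known, but there is an $\exp(\widetilde O(n^{1/3}))$-time approximation algorithm (Liu & Yin, 2026). Our classification has a shape similar to that of Dyer, Goldberg, and Jerrum (2010) for Boolean counting problems.

Several ideas in Section 3 are classical. Generating failures from exponential thresholds is the construction of Sellke (1983) and Norros (1986). Submodular activation functions are familiar from influence maximization (Mossel & Roch, 2010). Integration of log-concave functions by random walks goes back to Applegate and Kannan (1991). When rates are linear, failure times are shortest-path distances, which are concave in the edge lengths. That case of the convexity below is elementary, and its optimization counterpart is the linear program of Fulkerson and Harding (1977).

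## 3 TRACTABLE INFERENCE IN CTBNS

**Theorem 3.1.** *There is an FPRAS for the probability of survival evidence in binary CTBNs with given initial states, zero repair rates, and failure rates given as nonnegative sums of monotone submodular tables.*

*Proof.* Nodes that start failed stay failed, so we remove them by restricting the tables. Let $n=|V|$, and put $t_v=0$ for $v\notin O$.

*Thresholds.* Draw independent exponential variables $E_v$ of mean 1. Let each working node $v$ accumulate hazard at rate $a_v(\text{current failed set})$, and let it fail when the total reaches $E_v$. After each failure, the remaining amounts are again independent exponentials of mean 1. This procedure therefore generates the CTBN. Write $T_v\in(0,\infty]$ for the failure times. Up to a null event, $e$ is the event $T\ge t$, with inequalities read coordinatewise.

For a finite vector $\tau\ge0$ of hypothetical failure times, define

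$$\Phi_v(\tau)=\int_0^{\tau_v}a_v(\{u:\tau_u<s\})\,ds,\qquad K=\{E\in\mathbb R^V:\ \Phi(\tau)\le E\text{ for some }\tau\ge t\}.$$

*The set $K$ is a polyhedron.* Consider a term of $a_v$ with table $h$, multiplier $\lambda$ and argument set $J$. Substitute $\sigma=\tau_v-s$. The contribution of the term to $\Phi_v(\tau)$ becomes

$$\lambda h(\emptyset)\tau_v+\lambda\int_0^\infty\big[h(\{u\in J:(\tau_v-\tau_u)^+>\sigma\})-h(\emptyset)\big]\,d\sigma.$$

The upper limit may be taken as $\infty$ because the set is empty for $\sigma\ge\tau_v$.

Give each term $j$ its own variables $w^j_S\ge0$, one for each table entry. By Theorem 2.1, $E\in K$ if and only if the following system has a solution $(\tau,w)$ with $\tau\ge t$:

$$\sum_{S\ni u}w^j_S\ge\tau_v-\tau_u\qquad\text{for each }v,\text{ each term }j\text{ of }v,\text{ and each }u\in J_j,$$

$$\sum_{j\text{ a term of }v}\lambda_j\Big(h_j(\emptyset)\tau_v+\sum_Sw^j_S\,[h_j(S)-h_j(\emptyset)]\Big)\le E_v\qquad\text{for each }v.$$

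Thus $K$ is the projection of a polyhedron with a description of polynomial size. In particular $K$ is convex, and membership can be decided by linear programming. Also $K\subseteq\mathbb R^V_{\ge0}$, and $K$ is closed under increasing coordinates.

*The set $K$ represents the evidence.* Suppose that $T\ge t$. Let $t^*=\max_vt_v$ and $\tau_v=\min(T_v,t^*)$. For $s\le t^*$ we have $\tau_u<s$ exactly when $T_u<s$. Hence $\Phi_v(\tau)$ is the hazard that $v$ has actually accumulated by time $\tau_v\le T_v$. This is at most $E_v$, so $E\in K$.

Conversely, let $E$ be an interior point of $K$. Then some $\tau\ge t$ satisfies $\Phi_v(\tau)<E_v$ for every $v$. We claim that $T\ge\tau$. If not, choose $v$ with $T_v<\tau_v$ and with $T_v$ as small as possible. If $T_u<s\le T_v$, then $\tau_u\le T_u<s$ by the choice of $v$. Monotonicity now gives

$$E_v=\int_0^{T_v}a_v(\{u:T_u<s\})\,ds\le\Phi_v(\tau)<E_v,$$

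which is a contradiction.

The boundary of a convex set has measure zero. Writing $|E|=\sum_vE_v$, we conclude that

$$Z=\int_Ke^{-|E|}\,dE.$$

*Evaluating the integral.* Use linear programming to find $m=\min_{E\in K}|E|$ and a minimizer $E^*$. Let

$$K_\ell=\{E\in K:|E|\le m+\ell\},\qquad W(\ell)=\operatorname{vol}K_\ell .$$

By Fubini's theorem,

$$Z=e^{-m}I,\qquad I=\int_0^\infty e^{-\ell}W(\ell)\,d\ell .$$

For $\ell>0$, the body $K_\ell$ lies in $[0,m+\ell]^V$ and contains the simplex $E^*+\{z\ge0:|z|\le\ell\}$. It therefore contains the ball of radius $\ell/(2n)$ about $E^*+(\ell/2n)\mathbf 1$, and Theorem 2.2 applies. The number $m$ enters the running time only through its encoding length.

For $\ell\ge n$, shrinking $K_\ell$ toward $E^*$ by the factor $n/\ell$ maps it into $K_n$. Therefore

$$W(\ell)\le(\ell/n)^nW(n)\le e^{\ell/2}W(n).$$

Since $W$ is nondecreasing, we also have $I\ge e^{-n}W(n)$. Put $\delta=\epsilon/8$ and $M=\lceil(2n+2\ln(2/\delta))/\delta\rceil$. The part of $I$ with $\ell>M\delta$ is at most $2e^{n-M\delta/2}I\le\delta I$.

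Now define

$$I'=(1-e^{-\delta})\sum_{j=1}^Me^{-j\delta}W(j\delta).$$

The $j$th summand, with its prefactor, is at most the integral over $[j\delta,(j+1)\delta]$. It is at least $e^{-\delta}$ times the integral over $[(j-1)\delta,j\delta]$. Hence

$$(1-\delta)e^{-\delta}I\le I'\le I.$$

Estimate each of the $M$ volumes within a factor $e^{\pm\delta}$, with failure probability at most $1/(4M)$. With probability at least $3/4$, the resulting value of $-m+\ln I'$ is within $4\delta$ of $\ln Z$. This leaves an allowance of $4\delta$ for rounding. □

For example, let $u$ fail at rate $\rho$, and let an observed node $v$ fail at rate $\lambda x_u$. The constraints are $\rho\tau_u\le E_u$ and $\lambda(\tau_v-\tau_u)^+\le E_v$, with $\tau_v\ge t_v$. Eliminating $\tau$ gives the expected condition $E_u/\rho+E_v/\lambda\ge t_v$.

**Corollary 3.2.** *In the networks of Theorem 3.1, for any survival evidence $e$, node $u$ and rational time $s$, the probability $P(X_u(s)=0\mid e)$ has an FPRAS. Consequently, both entries of the posterior marginal can be estimated to absolute error $\epsilon$ in randomized time polynomial in the input length and $1/\epsilon$.*

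*Proof.* If $u$ starts failed, the probability is zero. Otherwise, adding $X_u(s)=0$ to $e$ gives survival evidence again, and we take the ratio of the two probabilities. □

## 4 INTRACTABLE INFERENCE IN CTBNS

We now show that each hypothesis of Theorem 3.1 is needed.

**Theorem 4.1.** *Let $\Gamma$ be any nontrivial set of rules.*

*(a) If all failure tables are monotone and submodular and all repair tables are zero, then $\mathrm{Survival}(\Gamma)$ has an FPRAS.*

*(b) If all failure tables are monotone and submodular, and all repair tables are constant but not all zero, then $\mathrm{Survival}(\Gamma)$ is #BIS-hard.*

*(c) In every other case, $\mathrm{Survival}(\Gamma)$ is NP-hard, even for $\epsilon=\frac12$.*

*The hardness results hold for acyclic networks with polynomially bounded rates and observations over $[0,1]$. One may further require either that the number of parents is bounded or that only one node is observed.*

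The proof follows four lemmas. Throughout, $H$ is a graph on a set $U$ of $N$ vertices, $\alpha(H)$ is its independence number, and $c(S)$ is the number of edges inside $S\subseteq U$. Deleting one endpoint of each such edge shows that

$$|S|-c(S)\le\alpha(H).\tag{1}$$

Constants in $O(\cdot)$ may depend on the finitely many rules used. A *known* factor is one whose logarithm can be computed to any number of bits in polynomial time.

### 4.1 TWO-SPIN SUMS

Fix a symmetric table $F:\{0,1\}^2\to\mathbb R_{>0}$ of known numbers. Its *ratio* is $\gamma=F(0,0)F(1,1)/F(0,1)^2$. Given $H$, an integer $L$ in unary and rational weights $w_u>0$, let

$$\Xi=\sum_{y\in\{0,1\}^U}\ \prod_uw_u^{y_u}\prod_{uv\in H}F(y_u,y_v)^L .$$

The following lemma is standard; its second half is the observation behind Goldberg and Jerrum (2007).

**Lemma 4.2.** *If $\gamma<1$, approximating $\Xi$ within any constant factor is NP-hard. If $\gamma>1$, approximating $\Xi$ is #BIS-hard.*

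*Proof.* We have $F(y,z)=F(0,0)\,\theta^{y+z}\gamma^{yz}$ with $\theta=F(0,1)/F(0,0)$. Absorb the powers of $\theta$ into the weights. Up to a known factor and an arbitrarily small rounding error, we can then realize

$$\sum_{S\subseteq U}\gamma^{Lc(S)}\prod_{u\in S}\omega_u$$

for any known $\omega_u>0$ with polynomially bounded $|\ln\omega_u|$.

If $\gamma<1$, take $\omega_u=4^N$ and choose $L$ with $\gamma^L\le4^{-N}$. By (1), the sum lies between $4^{N\alpha(H)}$ and $2^N4^{N\alpha(H)}$. For large $N$, a constant-factor estimate determines $\alpha(H)$.

If $\gamma>1$, let $H$ be bipartite with sides $U_1,U_2$. Take $\omega_u=\gamma^{-L\deg u}$ on $U_1$ and $\omega_u=1$ on $U_2$. The summand for $S$ equals 1 if $(S\cap U_1)\cup(U_2\setminus S)$ is independent, and is at most $\gamma^{-L}$ otherwise. Choosing $\gamma^{-L}\le\epsilon2^{-N}$ gives the number of independent sets within a factor $1+\epsilon$. □

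### 4.2 SWITCHES AND GADGETS

A *monitor* is a childless node $o$ that is observed to work throughout $[0,1]$. Given the trajectories of the unobserved nodes, it survives with probability $\exp(-\int_0^1a_o(X(s))\,ds)$. Its repair rate plays no role. Several monitors can be merged into one by concatenating their terms, and this leaves $Z$ unchanged.

We say that $\Gamma$ *penalizes* a state $p\in\{0,1\}$ if some failure table has a one-argument restriction with $a(p)>a(1-p)$. For any rational $\mu\ge0$, a monitor of a node $u$ can then multiply the weight of each trajectory by a known factor times

$$\exp(-\mu\cdot\text{time that }u\text{ spends in }p\text{ during }[0,1]).$$

We call this a *penalty $\mu$ on $p$*. A table that is not monotone penalizes 0. A nonconstant monotone table penalizes 1.

An *edge gadget* is a fixed acyclic $\Gamma$-network with two inputs and its own monitors. Let $F(y,z)>0$ be the probability that these monitors survive when the inputs are held at $y$ and $z$. We require $F$ to be symmetric. Its entries are known numbers, since they are obtained from the exponential of a fixed rational matrix.

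**Lemma 4.3.** *Suppose that $\Gamma$ penalizes $p$, and that some rule has a positive rate of leaving $p$ for some values of its arguments. If $\Gamma$ has an edge gadget of ratio $\gamma$, then $\mathrm{Survival}(\Gamma)$ is NP-hard when $\gamma<1$ and #BIS-hard when $\gamma>1$.*

*Proof.* We simulate $\Xi$ within a factor $1\pm O(\epsilon)$. After dividing by a known factor and renaming weights, we may assume that vertex $u$ has weight 1 in state $p$ and weight $w_u$ in state $1-p$. Let $R\ge1$ bound every $|\ln w_u|$. Let $k$ be $L$ times the number of edges. Put $\eta=\epsilon/N$ and $\delta=\eta/(k+1)$. A large integer $\mu$ will be chosen below.

Represent $u$ by a node, called a *switch*, that starts in $p$ and has penalty $\mu$ on $p$. Give it one term with all arguments fixed, so that it leaves $p$ at a rate $\rho_u$ and returns at rate $\kappa\rho_u$. Here $\kappa\ge0$ is a constant of the rule. Choose a rational $\rho_u$ with

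$$\rho_ue^\mu/\mu=w_u(1\pm\eta).$$

For each edge, attach $L$ copies of the gadget to its two switches.

Let $\nu_u$ be the law of the trajectory of $u$, multiplied by $\exp(\mu-\mu\cdot\text{time in }p)$. Up to a known factor, $Z$ is the integral against $\prod_u\nu_u$ of the probability that all gadget monitors survive.

Call a trajectory *good* if it has no jump, or has exactly one jump and that jump occurs by time $\delta$. The trajectory with no jump has mass $e^{-\rho_u}$. The good trajectories with one jump have mass

$$\int_0^\delta\rho_ue^{\mu(1-s)}e^{-\rho_us-\kappa\rho_u(1-s)}\,ds=\frac{\rho_ue^\mu}{\mu}\,(1-e^{-\mu\delta})\,e^{-O(\rho_u)}.$$

Every other trajectory has its first jump after $\delta$ or has a second jump. The time spent in $p$ is at least the time of the first jump. These trajectories therefore have mass at most

$$\frac{\rho_ue^\mu}{\mu}\,(e^{-\mu\delta}+\kappa\rho_u).$$

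The same reasoning bounds the total mass of $\nu_u$ by $1+2w_u\le3e^R$.

Given the switches, the gadget copies are independent. Suppose that both inputs of a copy are good and end in states $y,z$. Whether it is run with these inputs or with constant inputs $y,z$, the copy makes no jump before time $\delta$ with probability $1-O(\delta)$. Conditional on that event, the two runs have the same law. The copy therefore contributes $F(y,z)(1\pm O(\delta))$.

Thus, once $e^{-\mu\delta}\le\eta$ and every $\rho_u\le\eta$, the configurations in which all switches are good contribute

$$\Xi\,\big(1\pm O(N\eta+k\delta)\big)=\Xi\,(1\pm O(\epsilon)).$$

All other configurations together contribute at most

$$N(3e^R)^N\big(e^{-\mu\delta}+\kappa\max_u\rho_u\big).$$

We have $\rho_u\le2e^R\mu e^{-\mu}$ and $\Xi\ge(\min F)^k$. Hence a value of $\mu$ polynomial in $N$, $k$, $R$ and $1/\epsilon$ meets both conditions and makes the last bound at most $\epsilon\Xi$. Each $\rho_u$ then needs only polynomially many bits. Lemma 4.2 completes the proof. □

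**Lemma 4.4.** *The following edge gadgets exist.*

*(i) If some failure table is not submodular, there is one with $\gamma<1$.*

*(ii) If $\Gamma$ penalizes $p$ and some rule has a nonconstant rate of leaving $p$, there is one with $\gamma<1$.*

*(iii) If $\Gamma$ is nontrivial, all failure tables are monotone and all repair tables are constant, there is one with $\gamma>1$.*

*Proof.* (i) Take a restriction with $d=a(0,0)+a(1,1)-a(0,1)-a(1,0)>0$. A single monitor with rate $a(y,z)+a(z,y)$ has $\gamma=e^{-2d}$.

(ii) Take a one-argument restriction of the rule whose rate $q$ of leaving $p$ satisfies $q(0)\ne q(1)$. Create a node that starts in $p$. Apply the restricted rule to each input, with multiplier $\lambda$, and give the node penalty $1/\lambda$ on $p$. It leaves $p$ at rate $\lambda Q$, where $Q=q(y)+q(z)$, and returns at rate $O(\lambda)$.

Consider the expected penalty factor as $\lambda\to0$. The trajectory with no jump contributes at most $e^{-1/\lambda}$. Trajectories with two or more jumps contribute $O(\lambda^3)$. Those with exactly one jump contribute

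$$\int_0^1\lambda Q\,e^{-s/\lambda}e^{-O(\lambda)}\,ds=\lambda^2(Q+o(1)).$$

Up to a factor that does not depend on the inputs, $F(y,z)$ thus equals $q(y)+q(z)+o(1)$. Since

$$4q(0)q(1)-(q(0)+q(1))^2=-(q(0)-q(1))^2<0,$$

any sufficiently small fixed rational $\lambda$ gives $\gamma<1$.

(iii) Take a one-argument restriction with $a(1)>a(0)$, and let $B\ge0$ be its repair rate. Create a node that starts in state 0 and applies this rule to each input. It fails at rate $A=a(y)+a(z)$ and is repaired at rate $2B$. Give it penalty $\mu$ on state 1. As $\mu\to0$,

$$\ln F(y,z)=C_\mu-\mu\,g(A)+O(\mu^2),$$

where $C_\mu$ does not depend on the inputs and $g(A)$ is the expected time spent failed.

Let $D$ be exponential with rate $2B$, with $D=\infty$ if $B=0$. The probability of being failed at time $s$ is

$$\int_0^sAe^{-(A+2B)\sigma}\,d\sigma=\mathbb E\big[1-e^{-A\min(s,D)}\big].$$

For $s>0$ this is strictly concave in $A$, so $g$ is strictly concave. The three possible values of $A$ are distinct and equally spaced. Hence $\ln\gamma>0$ for a sufficiently small fixed rational $\mu$. □

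### 4.3 THE CLASSIFICATION

Switches are unavailable when failure tables are monotone and there are no repairs. That case needs a direct argument.

**Lemma 4.5.** *If all repair tables are zero and some monotone failure table is not submodular, then $\mathrm{Survival}(\Gamma)$ is NP-hard.*

*Proof.* Take the restriction used in Lemma 4.4(i). A suitable multiple of $a(y,z)+a(z,y)$ equals $c_0+c_1(y+z)+yz$, where $c_1\ge0$ by monotonicity. Let $L=N^2$. For each edge $uv$ of $H$, add a monitor with rate

$$L\big(c_0+c_1(x_u+x_v)+x_ux_v\big).$$

Let each vertex $u$ start in state 0 and fail at the constant rate $\rho_u=L(1+c_1\deg u)$. Such a rate is available because the table has a positive entry.

Let $d_u$ be the time in $[0,1]$ for which $u$ is failed. Its law is $e^{-\rho_u}e^{\rho_ud_u}\pi_u$, where the measure $\pi_u$ has a unit atom at 0 and density $\rho_u$ on $(0,1]$. Moreover, $\int_0^1x_ux_v\,ds=\min(d_u,d_v)$. The terms containing $c_1$ cancel, leaving

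$$Z=C\int e^{Lf(d)}\prod_u\pi_u(\mathrm dd_u),\qquad f(d)=\sum_ud_u-\sum_{uv\in H}\min(d_u,d_v),$$

with $C$ known.

Put $S_\sigma=\{u:d_u>\sigma\}$. By (1),

$$f(d)=\int_0^1\big(|S_\sigma|-c(S_\sigma)\big)\,d\sigma\le\alpha(H).$$

For a lower bound, let $d_u\in[1-1/L,1]$ on a maximum independent set and $d_u=0$ elsewhere. This region has measure at least 1, because $\rho_u\ge L$. On it, $Lf\ge L\alpha(H)-N$. Therefore

$$L\alpha(H)-N\le\ln(Z/C)\le L\alpha(H)+\sum_u\ln(1+\rho_u).$$

The last sum is $O(N\log N)$. For large $N$, an estimate of $\ln Z$ determines $\alpha(H)$. □

*Proof of Theorem 4.1.* Part (a) is Theorem 3.1.

If some failure table is not monotone, then $\Gamma$ penalizes 0 and has a nonconstant rate of leaving 0. Lemmas 4.3 and 4.4(ii) give NP-hardness.

Otherwise all failure tables are monotone. Since $\Gamma$ is nontrivial, it penalizes 1. There are three possibilities for the repair tables.

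- Some repair table is nonconstant. Lemmas 4.3 and 4.4(ii), with $p=1$, give NP-hardness.
- All repair tables are constant, and one is positive. Lemma 4.3 applies with $p=1$. If some failure table is not submodular, Lemma 4.4(i) gives NP-hardness. Otherwise we are in case (b), and Lemma 4.4(iii) gives #BIS-hardness.
- All repair tables are zero. Either we are in case (a), or Lemma 4.5 gives NP-hardness.

Every network constructed is acyclic, has polynomially bounded rates, and has at most two terms per node. The number of parents is therefore bounded. Alternatively, merging the monitors leaves a single observed node. □

The classification carries over to ordinary marginal queries in two ways.

**Corollary 4.6.** *Let all repair tables of $\Gamma$ be zero. Relative approximation of a single marginal $P(X_r(t)=0)$, with no evidence after time 0, has an FPRAS if all failure tables are monotone and submodular. Otherwise it is NP-hard.*

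*Proof.* Without repairs, this marginal is the survival probability of $r$. Apply Theorem 3.1 and the single-node form of Theorem 4.1. □

**Corollary 4.7.** *Suppose that $P(X_u(s)=0\mid e)$, for survival evidence $e$ in $\Gamma$-networks, can be estimated to absolute error $\epsilon$ in randomized time polynomial in the input length and $1/\epsilon$. Then #BIS has an FPRAS if $\Gamma$ is in case (b), and $\mathrm{NP}\subseteq\mathrm{BPP}$ if $\Gamma$ is in case (c).*

*Proof.* Take a hard instance with one monitor $o$, whose rates are at most a polynomial $\Lambda\ge2$. Let $\delta=1/\lceil\Lambda^2/\epsilon\rceil$. Then $Z$ is the product, over $0\le j<1/\delta$, of the probability that $o$ survives to time $(j+1)\delta$ given that it survives to time $j\delta$.

Each factor is at least $\frac12$. It differs from the conditional probability of $X_o((j+1)\delta)=0$ by at most $(\Lambda\delta)^2$, since the difference requires two jumps. Estimate each of these conditional probabilities to absolute error $\epsilon\delta$, taking medians to reduce the failure probability. This gives $\ln Z$ within $O(\epsilon)$. □

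## 5 LIMITS OF THE TRACTABLE CASE

In this section $\Gamma$ is any nontrivial family in case (a). Fix a one-argument restriction of a failure table with $\beta=a(1)-a(0)>0$. All nodes start in state 0, except those used to fix arguments.

### 5.1 DISCRETE TIME

A CTBN without repairs is turned into a dynamic Bayesian network by letting each working node fail independently in each step. The failure probability depends on the state $x$ at the start of the step. We absorb the step length into the multipliers.

The *first-order* scheme uses probability $a_v(x)$, and requires $a_v\le1$. The *exponential* scheme uses probability $1-e^{-a_v(x)}$.

**Theorem 5.1.** *For every nontrivial $\Gamma$ in case (a), relative approximation of the probability of survival evidence is NP-hard under the first-order scheme with two steps. It is #BIS-hard under the exponential scheme with three steps.*

*Proof.* Give each vertex $u$ of $H$ a constant failure rate such that its state $y_u$ after one step has odds $w_u$ of being 1, up to negligible rounding.

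For the first-order scheme, attach to each edge $L$ monitors with rate $(a(x_u)+a(x_v))/(4a(1))$. Each survives the first step with a known probability. It survives the second with probability

$$F(y_u,y_v)=1-\frac{a(y_u)+a(y_v)}{4a(1)}.$$

This is a positive, nonconstant, affine function of $y_u+y_v$. Every such function has ratio $\gamma<1$.

For the exponential scheme, attach to each edge $L$ nodes $g$ with rate $a(x_u)+a(x_v)$. Give each a monitor with rate $a(x_g)$. That monitor survives three steps with probability $\exp(-3a(0)-\beta X_g(1)-\beta X_g(2))$. The probability that $g$ fails in the first step does not depend on $y$. The probability that it still works after two steps is $\exp(-4a(0)-\beta(y_u+y_v))$. Averaging over $g$ gives

$$F(y_u,y_v)=c_0+c_1e^{-\beta(y_u+y_v)}$$

with constants $c_0,c_1>0$. Then

$$F(0,0)F(1,1)-F(0,1)^2=c_0c_1(1-e^{-\beta})^2>0,$$

so $\gamma>1$.

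In both schemes the survival probability is a known multiple of $\Xi$, and Lemma 4.2 applies. □

These instances use steps that are long relative to the rates. This is to be expected, since both schemes converge to the tractable CTBN as the step shrinks.

### 5.2 OBSERVED FAILURES

**Theorem 5.2.** *For every nontrivial $\Gamma$ in case (a), relative approximation of the probability of evidence is NP-hard if nodes may be observed in either state at two rational times.*

*Proof.* Give each vertex $u$ a constant failure rate $\rho_u$ such that $y_u=X_u(1)$ has odds $w_u$, up to negligible rounding. Let $F(y,z)=a(y)+a(z)+a(1)$. This is positive, nonconstant and affine in $y+z$, so $\gamma<1$.

Attach to each edge $L$ childless nodes with rate $\delta F(x_u,x_v)$, making $k$ such nodes in all. Observe each of them working at time 1 and failed at time $1+\delta$. Given the vertex trajectories, each pair of observations has probability $\delta^2(1-O(\delta))$ times the average of $F$ over $[1,1+\delta]$.

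These averages equal $F(y_u,y_v)$ unless a vertex fails during that interval. Conditional on $y$, this has probability at most $\delta\sum_u\rho_u$. It changes the product of the averages by a factor of at most $(\max F/\min F)^k$. A sufficiently small $\delta$ with polynomially many bits therefore makes the probability of the evidence a known multiple of $\Xi$, within a factor 2. Lemma 4.2 applies. □

### 5.3 EXACT INFERENCE

Survival probabilities are usually irrational. By exact inference we mean computing $Z$ to within $2^{-\ell}$ in time polynomial in the input length and $\ell$.

**Theorem 5.3.** *For every nontrivial $\Gamma$ in case (a), exact inference of survival probabilities is NP-hard.*

*Proof.* Add the rule with failure table $1-y$ and zero repair table to $\Gamma$. Apply Lemmas 4.3 and 4.4(ii) with $p=0$, using the new rule only for penalties and the table $a$ for all other moving nodes.

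The result is a $\Gamma$-network, together with polynomially bounded penalties $\mu_v$ on state 0. Let $d_v$ be the time that $v$ spends failed during $[0,1]$, and let $Y=\sum_v\mu_vd_v$. The survival probability is $e^{-\sum_v\mu_v}\,\mathbb E[e^Y]$. Hence it is NP-hard to approximate $\mathbb E[e^Y]\ge1$ within a small constant factor.

Let $R=\lceil\sum_v\mu_v\rceil$ and $\xi=e^{-Y/R}\in[1/e,1]$. Since $\Gamma$ penalizes state 1, each moment $\mathbb E[\xi^j]$ is a known multiple of a survival probability in a $\Gamma$-network. For $j=O(R)$, the multiplier has polynomially bounded logarithm. The binomial series gives

$$\mathbb E[e^Y]=\mathbb E[\xi^{-R}]=\sum_{i\ge0}\binom{R+i-1}{i}\,\mathbb E[(1-\xi)^i].$$

We have $\binom{R+i-1}{i}(3/4)^i\le4^R$ and $\frac43(1-1/e)<0.85$. The $i$th term is thus at most $4^R(0.85)^i$, so $O(R)$ terms suffice for any fixed accuracy. Their sum is a linear combination of $O(R)$ moments with coefficients of size $2^{O(R)}$. Polynomially many bits of the corresponding survival probabilities therefore give the required approximation. □

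## 6 CONCLUSION

For binary CTBNs with given initial states, the complexity of inference from survival evidence can be read from the local rules. Monotone submodular failure rates without repair admit an FPRAS on every graph. Every other nontrivial family is #BIS-hard or NP-hard. The tractable case has no counterpart under coarse first-order discretization unless $\mathrm{NP}\subseteq\mathrm{BPP}$, so continuous time can make inference easier.

Several questions remain. We have no matching upper bound for case (b), and we have not classified nodes with more than two states or the relative approximation of failure probabilities. The algorithm also relies on general-purpose volume estimation and has a running time of high degree. A sampler designed for the polyhedron $K$ might make it practical.
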